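\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\rem}{\mathit{rem}}
\newcommand{\Log}{\mathit{log}}
\newcommand{\view}{\mathit{view}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\gate}{\mathit{gate}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\true}{\mathit{true}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Logical Retraction in Constraint Handling Rules with Built-in Constraints and a Bounded History}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We extend logical retraction in Constraint Handling Rules (CHR) to programs and queries with arbitrary built-in constraints. Fr\"uhwirth's source-to-source scheme excludes built-in constraints from rule bodies and remembers every removed constraint. Our translation needs a solver that decides entailment, but never asks it to remove a constraint. It is correct for every interleaving of insertions, retractions and rule applications, under the nondeterministic semantics with a propagation history.

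Suppose that the query has $n$ inputs and leads to no consistent state with more than $s$ user-defined constraints. Then in every consistent state, after clean-up, the translated program stores at most $ns$ user-defined constraints, however long the computation has been.

A second mode of the translation is maximal: it undoes only those rule applications that cannot be replayed in their original order. Its overhead factor is $n$ without built-in constraints and at most $2^n$ in general. For term equations and linear equations it is polynomial in the numbers of inputs, built-in constraints and their variables. We prove lower bounds for all maximal methods. For large $s$ they match these factors up to constants when there are no built-in constraints, for linear inequalities, and for equations that occur only in the query and the guards.
\end{abstract}

\section{Introduction}

A truth maintenance system records the premises of each conclusion, so that the conclusion can be withdrawn with them \cite{Doy79,dK86}. Fr\"uhwirth \cite{Fru17a} used this idea to make algorithms in Constraint Handling Rules (CHR) dynamic. Each constraint carries the set of inputs it depends on. Each removed constraint is remembered, so that it can be revived. His correctness theorem \cite[Theorem~3]{Fru17a} says that the state obtained by retracting an input is reachable without that input.

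The scheme has two limitations, and both remain in the journal version \cite{Fru20}. First, rule bodies may not add proper built-in constraints. In \cite{Fru17a} this is considered necessary unless the solver can remove constraints. Second, the history of removed constraints grows with the length of the computation. Whether a partial history could suffice is raised there as future work. We address both limitations.

\runin{Greatest Common Divisor Example}
Consider the rule
\begin{verbatim}
gcd(N) \ gcd(M) <=> 0<N, N=<M | gcd(M-N).
\end{verbatim}
On the inputs {\tt gcd(1)} and {\tt gcd(1000000)} it fires a million times, and a million constraints are remembered. All but the first depend on both inputs. Any retraction that revives them also kills them, so they can be forgotten. We show that this simple test bounds the history of every program by the number of inputs times the size of the largest reachable state.

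\runin{Equality Example}
Now consider the rule
\begin{verbatim}
p(X,Y) <=> X=Y | q.
\end{verbatim}
with the four inputs {\tt A=B}, {\tt A=C}, {\tt C=B} and {\tt p(A,B)}. The guard holds for two independent reasons. Recording one reason is correct, but retracting it then discards {\tt q}, and everything computed from {\tt q}, without need. We show how to avoid all such losses and what this costs in memory.

\runin{Contributions and Overview of the Paper}
Section~2 fixes the semantics, which has a propagation history and no rule priorities. Let $n$ be the number of inputs, and let $s$ bound the number of user-defined constraints in the consistent states reachable from them.
\begin{itemize}
\item In Section~3 we translate arbitrary CHR programs, using the solver only for entailment tests. The translation has a \emph{support mode} and an \emph{exact mode}.
\item In Section~4 we prove both modes correct for any sequence of updates, including retractions from failed states (Theorem~\ref{correct}). The exact mode is \emph{maximal}: it keeps the greatest subsequence of the computation that can be executed with the remaining inputs (Theorem~\ref{maximal}).
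\item In Section~5 we count the user-defined constraints stored in consistent states after clean-up. The support mode stores at most $ns$, over every constraint theory. For maximal retraction we obtain the following worst-case bounds (Theorems~\ref{upper} and~\ref{lower}, Corollary~\ref{equations}).
\end{itemize}
\begin{center}
\begin{tabular}{l|c|c}
Built-in constraints & \ Constraints stored\ & \ Bits needed by any\ \\
 & in exact mode & maximal method\\ \hline
none & $ns$ & $(n-1)(s-n+1)$\\
equations, none in rule bodies\ & $O(x^2s)$ & $\Omega(x^2s)$\\
equations & $O(x^3s)$ & $\Omega(x^2s)$\\
linear inequalities & $2^ns$ & $(2^{n-1}-1)s$
\end{tabular}
\end{center}
Here equations are either term equations over a finite signature or linear equations. The number $x$ counts the inputs, the built-in constraints and their variables. The lower bounds are for sufficiently large $s$. Sections~6 and~7 discuss related work and open questions.

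\section{Preliminaries}

We use the standard nondeterministic semantics of CHR with a propagation history \cite{Abd97,DSGH04}.

\subsection{Abstract Syntax of CHR}

Constraints are \emph{user-defined} or \emph{built-in}. The latter are interpreted in a first-order constraint theory. We write $D\models\varphi$ if this theory implies the universal closure of $D\rightarrow\varphi$. A \emph{goal} $G$ is a conjunction of constraints, with user-defined part $G_{ud}$ and built-in part $G_{bi}$.

\begin{definition}[Program]\rm
A \emph{program} is a finite set of rules
\[ r: H_1\backslash H_2\Leftrightarrow C\mid B. \]
The kept head $H_1$ and the removed head $H_2$ consist of user-defined constraints and are not both empty. The \emph{guard} $C$ is an existentially quantified conjunction of built-in constraints whose free variables occur in the head. The \emph{body} $B$ is any goal. If $H_2$ is empty, $r$ is a \emph{propagation rule}.
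\end{definition}
Heads will be matched syntactically. This is no restriction, since matching modulo built-in constraints can be written as equations in the guard. A guard whose local variables are needed in the body is repeated there.

\subsection{Operational Semantics of CHR}

\begin{definition}[State, Transition]\rm
A \emph{state} $(A,D,T)$ consists of a finite set $A$ of user-defined constraints with distinct identifiers, a conjunction $D$ of built-in constraints, and a set $T$ of tokens. It is \emph{consistent} if $D$ is satisfiable and \emph{failed} otherwise.

Rule $r$ \emph{applies} to distinct constraints $H_1\theta,H_2\theta$ of $A$ if $D\models C\theta$. For a propagation rule, the \emph{token} made of $r$ and the sequence of matched identifiers must also be absent from $T$. The substitution $\theta$ maps the variables that occur only in the body to new variables. The transition $\mapsto$ removes $H_2\theta$. It adds $B_{ud}\theta$ with new identifiers to $A$, adds $B_{bi}\theta$ to $D$, and adds the token, if any, to $T$.
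\end{definition}
As in \cite{Fru17a}, transitions from failed states are not forbidden.

An \emph{input} is a goal that is inserted and retracted as a unit. A \emph{query} $Q$ is a finite collection of inputs, read as a state without tokens. Let $s(Q)$ be the supremum of $|A|$ over the consistent states reachable from $Q$.

\begin{definition}[Trace]\rm
An \emph{event} is the insertion of an input or a rule application, with its substitution and all identifiers fixed. A \emph{trace} is a finite sequence of events in which all created identifiers are different, and the new variables of an application occur in no input and no earlier event. A trace is \emph{executable} if its events can be performed in order from the empty state.
\end{definition}

\begin{lemma}[Monotonicity]\label{mono}\rm
Let an executable trace insert some of the inputs of $Q$. Its end state, extended by the other inputs of $Q$, is reachable from $Q$.

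\runin{Proof}
Insert all of $Q$ first, and then perform the applications in order. Each finds its head constraints, at least the built-in constraints it had before, and the same tokens. \qed
\end{lemma}

\section{CHR with Input and Guard Justifications}

The translated program treats the constraints of the given program as data, with variables represented by constants. Auxiliary predicates compute with finite sets and lists and call the solver to decide entailments $D\models\varphi$. Each call can use a fresh solver instance that is told $D$, is asked $\varphi$, and is then discarded. So no constraint is ever removed from a solver, and an unsatisfiable $D$ does not make the translated program fail.

Events are numbered consecutively by \emph{stamps}. A successful guard test can itself serve as a justification.

\begin{definition}[Justifications and Labels]\rm
An \emph{input justification} is a name $f$ for an input. A \emph{guard justification} is a pair $(\varphi,t)$ of an instance of a guard and a stamp. A \emph{label} is a finite set of justifications. We write $G^F$ for a user-defined constraint $G$, including its identifier, with label $F$.

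An \emph{entry} is a triple $(y,t,F)$, where $y$ is a conjunction of built-in constraints or a token, and $F$ is a label whose stamps are at most $t$.
\end{definition}

\begin{definition}[Holding]\rm
Let $L$ be a list of entries and $U$ a set of input names. With respect to $L$:
\begin{itemize}
\item $f$ \emph{holds in} $U$ if $f\in U$;
\item a label holds in $U$ if all its members do, and an entry holds if its label does;
\item $(\varphi,t)$ holds in $U$ if $D_U(t)\models\varphi$, where $D_U(t)$ is the conjunction of the built-in entries of $L$ that have stamp less than $t$ and hold in $U$.
\end{itemize}
\end{definition}
This is a recursion on stamps. By induction, whatever holds in $U$ holds in every superset of $U$. Also, $D_U(t)\models D_U(u)$ for $u\le t$.

A single reserved constraint $\Log(I,L,t)$ contains the set $I$ of current input names, a list $L$ of entries ordered by stamps, and the next stamp $t$. We call a justification, label or entry \emph{valid} if it holds in $I$ with respect to $L$.

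\begin{definition}[Translation]\label{translation}\rm
Inputs are inserted by the rule
\begin{align*}
\text{insert}:\ &\mathit{add}(f,G)\land\Log(I,L,t)\ \Leftrightarrow\\
&\quad G_{ud}^{\{f\}}\land\Log(I\cup\{f\},\,L+(G_{bi},t,\{f\}),\,t+1).
\end{align*}
A rule $r:\bigwedge_i K_i\,\backslash\,\bigwedge_j R_j\Leftrightarrow C\mid B$ is translated to
\begin{align*}
\mathit{rf}:\ &\textstyle\bigwedge_i K_i^{F_i}\ \backslash\ \bigwedge_j R_j^{E_j}\land\Log(I,L,t)\ \Leftrightarrow\ \mathit{enabled}\ \mid\\
&\quad\textstyle\bigwedge_j\rem(R_j^{E_j})^F\land B_{ud}^F\land\Log(I,\,L+(B_{bi},t,F)+(\tau,t,F),\,t+1).
\end{align*}
Here $\tau$ is the token of the application. The token entry is made only for propagation rules, and built-in entries that are just $\true$ are omitted. New identifiers and variable names are generated from $t$.

Let $\varphi$ be the matched instance of $C$ and let $F_0$ be the union of the head labels. The test $\mathit{enabled}$ says that $F_0$ and $(\varphi,t)$ are valid and that the token, if any, is not in $L$. The label $F$ is computed in one of two modes, fixed in advance.
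\begin{description}
\item[Support mode.] $F$ is an inclusion-minimal set such that $F_0\subseteq F\subseteq I$ and $(\varphi,t)$ holds in $F$.
\item[Exact mode.] Start from $F_0\cup\{(\varphi,t)\}$ and scan its guard justifications by increasing stamp. Drop each one whose formula is entailed by the conjunction of the formulas retained before it. The result is $F$.
\end{description}
We call $F$ the label of the application, and $\{f\}$ the label of the insertion.
\end{definition}

In support mode, labels are sets of input names. One finds $F$ with at most $|I|$ further entailment tests, by trying to delete the members of $I-F_0$ one at a time. If inputs and bodies have no built-in constraints, both modes give $F=F_0$, which is the label used in \cite{Fru17a}.

\begin{lemma}[Labels of Applications]\label{labels}\rm
The label $F$ is valid when it is created. For every set $U$, if $F$ holds in $U$, then all head labels and $(\varphi,t)$ hold in $U$. In exact mode the converse is also true.

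\runin{Proof}
In support mode $F\subseteq I$. If $F\subseteq U$, then $F_0\subseteq U$, and $(\varphi,t)$ holds in $U$ because it holds in $F$.

In exact mode, a dropped justification $(\psi,u)$ is entailed by retained ones with smaller stamps. If these hold in $U$, then $D_U(u)$ entails their formulas and hence $\psi$. So $F$ holds in the same sets as $F_0\cup\{(\varphi,t)\}$, and $I$ is one of them. \qed
\end{lemma}

\runin{Equality Example, continued}
Name the inputs $f_1,\dots,f_4$. The support mode labels {\tt q} with $\{f_1,f_4\}$ or with $\{f_2,f_3,f_4\}$. The exact mode uses $\{f_4,(A{=}B,t)\}$, which still holds after any one equation has been retracted.

\section{Logical Retraction Using Justifications}

A remembered constraint $\rem(G^E)^F$ is useful only if $E$ can hold while $F$ does not. We give two tests that rule this out.

For the current log, let $e(t)$ be the number of built-in entries with stamp less than $t$. Let $\Gamma_j(E)$ be the conjunction of all $\psi$ such that $(\psi,u)\in E$ and $e(u)\le j$.

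\begin{definition}[Covering]\rm
The label $E$ \emph{covers} $F$
\begin{itemize}
\item by the \emph{full test} if $F$ holds in every $U\subseteq I$ in which $E$ holds;
\item by the \emph{quick test} if $E$ contains all input names of $F$, and $\Gamma_{e(t)}(E)\models\varphi$ for every $(\varphi,t)\in F$.
\end{itemize}
\end{definition}
If $e(u)\le e(t)$, then every conjunct of $D_U(u)$ occurs in $D_U(t)$. Therefore
\begin{equation}\label{gamma}
E\text{ holds in }U\quad\Longrightarrow\quad D_U(t)\models\Gamma_{e(t)}(E).
\end{equation}
So the quick test implies the full test. The quick test makes one solver call per guard justification, whereas the full test may inspect all subsets of $I$. For a remembered constraint with valid labels in support mode, both tests just say $E=F$. One of the two tests is fixed in advance.

\begin{definition}[Rules for Logical Retraction]\rm
The translated program also contains the following rules, where $G$ ranges over non-reserved constraints.
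\[
\begin{array}{ll}
\text{retract}: & \mathit{kill}(f)\land\Log(I,L,t)\Leftrightarrow f\in I\mid\Log(I-\{f\},L_f,t)\\[2pt]
\text{kill}: & \Log(I,L,t)\ \backslash\ G^F\Leftrightarrow F\text{ is not valid}\mid\true\\[2pt]
\text{revive}: & \Log(I,L,t)\ \backslash\ \rem(G^E)^F\Leftrightarrow F\text{ is not valid}\mid G^E\\[2pt]
\text{forget}: & \Log(I,L,t)\ \backslash\ \rem(G^E)^F\Leftrightarrow E\text{ covers }F\mid\true
\end{array}
\]
The list $L_f$ consists of the entries of $L$ that hold in $I-\{f\}$. The last three rules are the \emph{clean-up rules}. A state is \emph{settled} if none of them applies.
\end{definition}

A \emph{session} is a finite computation of the translated program from $\Log(\emptyset,[\,],0)$. Requests $\mathit{add}(f,G)$ and $\mathit{kill}(f)$ may arrive at any time, but no name is added twice. The applications of insert and of the rules $\mathit{rf}$ form the \emph{trace of the session}. This trace need not be executable, since a revived constraint may be removed again.

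Three invariants follow from the rules. Each identifier belongs to at most one constraint, present or remembered. A constraint always carries the label of the event that created it. Finally, all entries of the log are valid: they are valid when made, insertions only enlarge $I$, and deleting the entries that do not hold in a set does not change what holds in that set.

\subsection{Correctness of Logical Retraction}

Fix a session. Let $S$ be its last state, $I$ its last set of inputs, and $Q_I$ the corresponding query. Let $L^*$ list all entries made during the session. The first lemma lets us evaluate all labels with respect to this one list.

\begin{lemma}[Stability]\label{stable}\rm
Let $U\subseteq I$, and let $\Log(I',L',t')$ be the log at some point of the session. Consider the name of an input inserted so far, or a guard justification with stamp at most $t'$. It holds in $U$ with respect to $L^*$ if and only if it holds in $U\cap I'$ with respect to $L'$.

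\runin{Proof}
Inputs in $U$ are never retracted, so they belong to $I'$ once they are inserted. This settles input names. For guard justifications the claim follows by induction on stamps, provided that
\begin{quote}
$(*)$\quad $L'$ contains every entry of $L^*$ that has stamp less than $t'$ and holds in $U$ with respect to $L^*$.
\end{quote}
We prove $(*)$ by induction along the session. Only the retraction of some $f\notin U$ deletes entries. Take an entry as in $(*)$ just before this step. By the claim for that point of the session, it holds in $U\cap I'$ with respect to $L'$. So it holds in the superset $I'-\{f\}$ and is retained. \qed
\end{lemma}

From now on, holding in $U\subseteq I$ refers to $L^*$. By Lemma~\ref{stable}, Lemma~\ref{labels} remains true in this sense. A label that is invalid at some point after its creation does not hold in $U$. If $E$ covers $F$ at some point and $E$ holds in $U$, then so does $F$.

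\begin{definition}[View]\rm
For a state $S'$ of the session, $\view_U(S')$ is the CHR state that consists of
\begin{itemize}
\item each $G$ such that $G^F$ is in $S'$ and $F$ holds in $U$;
\item each $G$ such that $\rem(G^E)^F$ is in $S'$, where $E$ holds in $U$ and $F$ does not;
\item the built-in constraints and tokens of the entries of $S'$ that hold in $U$.
\end{itemize}
Let $\sigma_U$ be the subsequence of those events of the session whose labels hold in $U$.
\end{definition}
The view generalizes the mapping $\mathit{strip}$ of \cite{Fru17a}. If $S$ is settled, then $\view_I(S)$ is simply the state that $S$ \emph{displays}: its present constraints without labels, together with all built-in constraints and tokens of its log.

\begin{theorem}[Correctness of Logical Retraction]\label{correct}\rm
Consider any program and any session, in either mode and with either test. For every $U\subseteq I$, the trace $\sigma_U$ is executable, inserts exactly the inputs in $U$, and ends in $\view_U(S)$. In particular,
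\[ Q_I\mapsto^*\view_I(S). \]
If $S$ is settled, a rule $r$ applies to given constraints of $\view_I(S)$ if and only if $\mathit{rf}$ applies to them in $S$.

\runin{Proof}
We show by induction along the session that the part of $\sigma_U$ produced so far is executable and ends in the current view for $U$.

\emph{Insert.} If $f\in U$, the event belongs to $\sigma_U$ and the input is added to the view. Otherwise neither changes.

\emph{Retract and kill.} These rules delete only items whose labels do not hold in $U$. The view does not change.

\emph{Revive.} Here $F$ does not hold in $U$. So both $\rem(G^E)^F$ and $G^E$ contribute $G$ exactly if $E$ holds in $U$.

\emph{Forget.} If $E$ holds in $U$, so does $F$. The deleted constraint contributed nothing.

\emph{Rule $\mathit{rf}$ with a label $F$ that does not hold in $U$.} The new entries and body constraints contribute nothing. Each $R_j^{E_j}$ is replaced by $\rem(R_j^{E_j})^F$, which makes the same contribution. The view does not change.

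\emph{Rule $\mathit{rf}$ with a label $F$ that holds in $U$.} By Lemma~\ref{labels}, the head constraints are in the view and $D_U(t)\models\varphi$. By the induction hypothesis, $D_U(t)$ is the built-in part of the view. The token, if any, is absent from the log and hence from the view. So $r$ applies to the view. After the step, the new $\rem$ constraints contribute nothing, while the body and the token do contribute. This is exactly the effect of $r$.

Reachability now follows from Lemma~\ref{mono}. In a settled state all labels of present constraints and all entries are valid. So $\mathit{enabled}$ is the applicability condition of $r$ in the displayed state. \qed
\end{theorem}

Thus, when the translated program stops, it displays a state that is reachable from the current query and admits no further transition. Earlier states may have been failed.

Suppose that we extend the session by retracting $I-U$ and cleaning up. Each stored constraint takes part in at most two clean-up steps. The trace is unchanged, so the resulting state displays $\view_U(S)$, whatever the order of these steps.

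\runin{Propagation Example}
Take the rules \verb|a ==> b| and \verb|c \ a <=> true| with the inputs {\tt a} and {\tt c}. Apply both rules and then retract {\tt c}. The constraint {\tt a} returns with its old identifier, and its token is still in the log. So {\tt b} is not produced a second time.

\subsection{Maximality of Logical Retraction}

Correctness alone could be achieved by restarting after each retraction. The exact mode keeps as much of the computation as possible.

\begin{theorem}[Maximality of Logical Retraction]\label{maximal}\rm
Consider a session in exact mode and a set $U\subseteq I$. Every executable subsequence of its trace that inserts only inputs from $U$ is a subsequence of $\sigma_U$.

\runin{Proof}
Let $\rho$ be such a subsequence. We show by induction along $\rho$ that its labels hold in $U$. This is clear for insertions.

Consider an application with guard $\varphi$ and stamp $t$. Its head constraints were created by earlier events of $\rho$, so their labels hold in $U$. The built-in constraints added by earlier events of $\rho$ entail $\varphi$. By the induction hypothesis they all occur in $D_U(t)$. So $(\varphi,t)$ holds in $U$, and the converse in Lemma~\ref{labels} applies. \qed
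\end{theorem}

\section{Size of the History}

We count the user-defined constraints that are \emph{stored}, that is, present or remembered. The log is not counted. By Theorem~\ref{correct}, it has exactly the built-in constraints and tokens of an ordinary state reachable from $Q_I$, annotated with stamps and labels.

\subsection{Upper Bounds}

The cost of the exact mode depends on how many different things guards can say about the built-in constraints.

\begin{definition}[Chains and Ladders]\rm
Let $D=(D_1,\dots,D_b)$ be a jointly satisfiable list of conjunctions of built-in constraints. Let $\Phi$ be the set of instances of the program's guards that $D$ entails. A formula $\Gamma$ \emph{forces} $\varphi$ if every sublist of $D$ that entails $\Gamma$ also entails $\varphi$. Sublists need not be contiguous.

A sequence in $\Phi$ is a \emph{chain} if no member is entailed by the conjunction of its predecessors. It is a \emph{ladder} if no member is forced by that conjunction. Let $d(D)$ and $\lambda(D)$ be the suprema of the lengths of chains and of ladders.
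\end{definition}
Every ladder is a chain. Its members are witnessed by different proper sublists of $D$. Hence $\lambda(D)\le\min(d(D),2^b-1)$.

\begin{theorem}[Size of the History]\label{upper}\rm
Let a session end in a settled state that displays a consistent state and stores $N$ user-defined constraints. Put $n=|I|$ and $s=s(Q_I)$. Let $D$ be the list of the $b$ built-in entries of the log, and let $c$ of them come from rule bodies.
\begin{enumerate}
\item[(a)] In support mode, $N\le ns$.
\item[(b)] In exact mode with the quick test, $N\le(c+1)\,(n+b\,d(D))\,s$.
\item[(c)] In exact mode with the full test, $N\le(c+1)\,(n+b\,\lambda(D))\,s$ and $N\le2^ns$.
\end{enumerate}

\runin{Proof}
We cover the stored constraints by a few reachable states. By Theorem~\ref{correct}, $\sigma_I$ is executable, and every present constraint is created and not removed in $\sigma_I$. For a remembered constraint $\rem(G^E)^F$, the label $F$ is valid because the state is settled. So $G$ is removed in $\sigma_I$ by an event with label $F$, and is created there by an event with label $E$. Moreover, $E$ does not cover $F$.

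\emph{Counting by ranks.} Suppose that the events of $\sigma_I$ have ranks in a linearly ordered set of $h$ elements, such that:
\begin{enumerate}
\item[(i)] the rank of an application is at least that of the creator of each head constraint;
\item[(ii)] its guard is entailed by the built-in constraints of the earlier events of at most its own rank;
\item[(iii)] the remover of each remembered constraint has a greater rank than its creator.
\end{enumerate}
We claim that $N\le hs$. Fix a rank $k$ and keep only the events of rank at most $k$. This trace is executable. Head constraints are created by (i), guards are entailed by (ii), and omitting events neither removes a constraint nor adds a token.

By Lemma~\ref{mono}, its end state together with the omitted inputs is reachable from $Q_I$. That state is consistent, since its built-in constraints occur in $D$. So it has at most $s$ user-defined constraints. It contains every stored constraint whose creator has rank $k$: in $\sigma_I$ such a constraint is either never removed or, by (iii), removed by an event of greater rank. Summing over $k$ proves the claim.

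\emph{Part (a).} Give an event with label $F$ the rank $|F|\in\{1,\dots,n\}$. Head labels are subsets of $F$, which gives (i). By Lemma~\ref{labels} with $U=F$, the guard is entailed by earlier entries whose labels are subsets of $F$. This gives (ii). A remembered constraint has $E\subsetneq F$, which gives (iii).

\emph{Part (b) and the first bound of (c).} In case (b), let $\vdash$ be entailment and $\delta=d(D)$. In case (c), let $\vdash$ be forcing and $\delta=\lambda(D)$. We may assume that $\delta$ is finite. For a conjunction $\Gamma$ of members of $\Phi$, let $\dim\Gamma$ be the greatest length of a chain (in case (c), a ladder) whose members $\psi$ all satisfy $\Gamma\vdash\psi$.

If $\Gamma'\models\Gamma$, then $\dim\Gamma'\ge\dim\Gamma$. The inequality is strict if $\Gamma'$ has a conjunct $\varphi\in\Phi$ with $\Gamma\nvdash\varphi$, because $\varphi$ can be appended to a longest sequence for $\Gamma$.

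The formulas in a valid label belong to $\Phi$. For the label $F$ of an event in $\sigma_I$, define
\[ q(F)=|F\cap I|+\sum_{j=1}^{b}\dim\Gamma_j(F). \]
Every label contains an input name, so $1\le q(F)\le n+b\delta$.

Let $E$ be a head label of an application with label $F$. All input names of $E$ are in $F$. Each guard justification of $E$ is in $F$ or is entailed by members of $F$ with smaller stamps. So $\Gamma_j(F)\models\Gamma_j(E)$ for all $j$, and $q(E)\le q(F)$.

Suppose that $q(E)=q(F)$. Then the input names agree and all dimensions agree. Hence $\Gamma_{e(t)}(E)\vdash\varphi$ for every $(\varphi,t)\in F$ with $e(t)\ge1$. The same is true if $e(t)=0$, since validity then means that the empty conjunction entails $\varphi$. In case (b) this is the quick test. In case (c), let $E$ hold in $U\subseteq I$. By (\ref{gamma}), the sublist $D_U(t)$ entails $\Gamma_{e(t)}(E)$ and therefore $\varphi$. So $F$ holds in $U$, and the full test succeeds. In both cases we conclude that $q(E)<q(F)$ for every remembered constraint.

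Let $p(t)\in\{0,\dots,c\}$ count the entries of $D$ that come from rule bodies and have stamp less than $t$. Give an application with stamp $t$ and label $F$ the rank $(p(t),q(F))$, in lexicographic order. Give insertions the least rank $(0,1)$, noting that $q(\{f\})=1$.

Since $p$ is monotone, (i) and (iii) follow from the properties of $q$. The guard at stamp $t$ is entailed by $D_I(t)$. Each entry of $D_I(t)$ comes from an insertion, or from an application whose stamp $u$ satisfies $p(u)<p(t)$. This gives (ii). There are $(c+1)(n+b\delta)$ ranks.

\emph{The second bound of (c).} Present constraints belong to $\view_I(S)$. Each remembered constraint fails the full test, so it belongs to $\view_U(S)$ for some $U\subseteq I$. By Theorem~\ref{correct} and Lemma~\ref{mono}, each of these $2^n$ views extends to a consistent state reachable from $Q_I$. \qed
\end{theorem}

In support mode, retracting any set of inputs from such a state therefore causes at most $2ns$ clean-up steps. Labels have at most $n$ members in this mode. In exact mode a valid label has at most $n+d(D)$ members, because its formulas form a chain.

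\subsection{Equality Constraints}

For equations, chains are short.

\begin{lemma}[Chains of Equations]\label{chains}\rm
Let $D$ be satisfiable and have $v$ variables.
\begin{enumerate}
\item[(a)] In linear arithmetic over the rationals, if all guards consist of equations, then $d(D)\le v$.
\item[(b)] If all built-in constraints are equations between finite terms over a finite signature, interpreted in Clark's equality theory, then $d(D)=O(v)$. The constant depends only on the program and the signature.
\end{enumerate}

\runin{Proof}
(a) Each $\varphi\in\Phi$ defines an affine space that contains all solutions of $D$. Variables outside $D$ are free in these solutions, so $\varphi$ does not depend on them. A chain thus gives a strictly decreasing sequence of non-empty affine subspaces, starting from $\mathbb{Q}^v$.

(b) By unification, each satisfiable guard with free variables $\bar x$ is equivalent to a formula $\exists\bar z\,(\bar x=\bar p(\bar z))$. Let $k$ bound the depth of the terms $\bar p$, and let $a$ be the largest arity. A \emph{path} $\pi$ is a sequence of pairs of a function symbol and an argument position. Write $X.\pi$ for the component of $X$ at this path, if it exists.

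Such a guard says that certain components exist and have prescribed top symbols, and that some components are equal. Substitute terms for $\bar x$ and follow the paths as far as possible. Each $\varphi\in\Phi$ then becomes a conjunction of two kinds of formulas:
\begin{itemize}
\item \emph{shape atoms} ``$X.\pi$ has top symbol $g$'';
\item equations between terms built from expressions $X.\pi$.
\end{itemize}
Here $|\pi|\le k$, and the shape atoms ensure that all the expressions are defined.

Let $\mu$ be a most general unifier of $D$ that involves only variables of $D$. The algebra of all terms, including variables, is a model of the theory. In it $\mu$ satisfies $D$ and hence all of $\Phi$. So every expression $X.\pi$ that occurs denotes a subterm of $X\mu$. For the variables of $D$ there are at most $m=v(1+a+\dots+a^k)$ such expressions, each with at most one true shape atom. Any other variable $Z$ has $Z\mu=Z$, so it has no shape atom and no proper component.

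Now take a chain. Treat the expressions as unknowns, and solve the equations of its members successively by unification. The values under $\mu$ are a solution. An unknown $Z$ outside $D$ is never bound, since no other term over the unknowns has the value $Z$. So there are at most $m$ bindings. A member that brings neither a new shape atom nor a new binding is entailed by its predecessors. Hence the chain has length at most $2m$. \qed
\end{lemma}

Theorem~\ref{upper}(b) now gives the two middle upper bounds of the table in Section~1.

\begin{corollary}\label{equations}\rm
Under the assumptions of Theorem~\ref{upper} and of either part of Lemma~\ref{chains}, the exact mode with the quick test stores $O((c+1)(n+bv)s)$ user-defined constraints. Each of their labels has $O(n+v)$ members.
\end{corollary}

\subsection{Lower Bounds}

Every executable trace can be run as a session in exact mode. By Theorems~\ref{correct} and~\ref{maximal}, it has for each set $U$ of inputs a greatest executable subsequence that inserts exactly $U$. Call the end state of this subsequence the \emph{result for $U$}.

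A \emph{maximal method} is any procedure that reads an executable trace and retains a bit string from which it can return the result for every $U$. It may use unlimited time and may know the program and the inputs for free.

\begin{theorem}[Memory Needed for Maximal Retraction]\label{lower}\rm
In each case below there is a program without built-in constraints in its bodies, and a query $Q$ with $n$ inputs and $s(Q)=s$, such that every maximal method needs the stated number of bits on some trace with these inputs.
\begin{enumerate}
\item[(a)] Without built-in constraints, for $s\ge n\ge2$: \ $(n-1)(s-n+1)$ bits.
\item[(b)] For any finite set of guards and any satisfiable list $D$ of length $b$, with $n=b+1$ and $s>\lambda(D)$: \ $\lambda(D)(s-\lambda(D))$ bits.
\item[(c)] With $3p$ equations between $p+2$ variables, $n=3p+1$ and $s>p^2$: \ $p^2(s-p^2)$ bits.
\item[(d)] With linear inequalities over the rationals, for $n\ge2$ and $s\ge1$: \ $(2^{n-1}-1)s$ bits.
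\end{enumerate}
In (a), (c) and (d) the program does not depend on the parameters.

\runin{Proof}
For (a)--(c) we use the following rules, for $\beta\in\{0,1\}$ and for each required guard $C$. Numbers are written with $0$ and $\suc$.
\begin{align*}
&\mathit{test}_C(J,\bar X)\Leftrightarrow C(\bar X)\mid\gate(J)\\
&\gate(J)\ \backslash\ \cell(K,J,Z)\Leftrightarrow\cell(K,\suc(J),\beta)
\end{align*}
A \emph{base input} contains the cells $\cell(k,0,0)$ for $0\le k<m$, and all $\mathit{test}$ constraints. The trace first creates the gates $0,\dots,\ell-1$. Then every cell passes all gates, with an arbitrary bit $\beta$ at each step. Every state reachable from the query has $s=m+\ell$ user-defined constraints.

Suppose that for each $j<\ell$ there is a set $U_j$, containing the base input, whose result has the gates $0,\dots,j-1$ but not gate $j$. Let $U_\ell$ be the set of all inputs. In the result for $U_j$, every cell has made exactly its first $j$ steps. For $j\ge1$ it shows its $j$-th bit. So the $2^{m\ell}$ choices of bits must lead to different strings, one of which has length at least $m\ell=\ell(s-\ell)$. It remains to give the gates and the sets $U_j$.

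(a) Let $\ell=n-1$ and make each gate an input. The set $U_j$ omits gate $j$.

(b) Take a ladder $\varphi_0,\dots,\varphi_{\ell-1}$ with $\ell=\lambda(D)$. Insert the base input and $D_1,\dots,D_b$. Then create gate $j$ by testing $\varphi_j$. Let $U_j$ consist of the base input and a sublist that entails $\varphi_0,\dots,\varphi_{j-1}$ but not $\varphi_j$.

(c) Let $\ell=p^2$. Insert the base input and the $2p$ inputs $Y_i=X$ and $Y_i=X'$, for $0\le i<p$. Then do the following for $a=p-1,\dots,0$ in this order. Insert a new input $g_a$ with content $X=X'$. Then, for each $i$, create gate $ap+i$ by testing $Y_i=X$.

For $j=ap+i$, let $U_j$ omit $g_a,\dots,g_{p-1}$, the input $Y_i=X$, and the inputs $Y_h=X'$ for $h\ne i$. The gates below $ap$ are created after a retained copy of $X=X'$, when all variables are equal, so they survive. The gates $ap+h$ with $h<i$ survive because $Y_h=X$ is retained. Before gate $j$, the only retained equations are $Y_i=X'$ and $Y_h=X$ for $h\ne i$. They do not entail $Y_i=X$.

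(d) Use the two rules
\[ \cell(K,W,J,Z)\Leftrightarrow W\ge J+1\mid\cell(K,W,J+1,\beta),\qquad\beta\in\{0,1\}. \]
The base input contains the $s$ cells $\cell(k,X_0+\dots+X_{n-2},0,0)$ and all constraints $X_i\ge0$. The other inputs are $X_i\ge2^i$, for $0\le i\le n-2$. Each cell makes $2^{n-1}-1$ steps with arbitrary bits.

Let $U_j$ consist of the base input and the inputs selected by the binary digits of $j$. The least possible value of the sum is then $j$. So exactly the first $j$ steps of each cell survive, and again all bits can be recovered. \qed
\end{theorem}

In these examples each constraint to be remembered carries its own independent bit. By (a), the ratio between the bound $ns$ and the lower bound tends to $1$ as $n$ and $s/n$ grow. By (b) and Theorem~\ref{upper}(c), the ladder length determines the worst-case overhead factor of maximal retraction over any theory, up to a polynomial in $n$ and $b$.

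Theorem~\ref{lower} uses nondeterministic choices. For confluent programs one could hope to store less and recompute the rest. The next result shows that the cost of this recomputation cannot be bounded in terms of $n$ and $s$.

\begin{proposition}[Partial Recomputation]\rm
There is a terminating and confluent program without built-in constraints with the following property. For all $s\ge n\ge2$ and all $w$, there is a query $Q$ with $n$ inputs and $s(Q)=s$ such that, if fewer than $(n-1)(s-n+1)$ constraints of its computation are stored, the answer to some subquery cannot be rebuilt from them and the inputs with at most $w$ rule applications.

\runin{Proof}
Take the rules
\begin{align*}
&\gate(J)\ \backslash\ \cell(K,J,\suc(V),W)\Leftrightarrow\cell(K,J,V,W)\\
&\gate(J)\ \backslash\ \cell(K,J,0,W)\Leftrightarrow\cell(K,\suc(J),W,W).
\end{align*}
Gates are neither created nor removed, and each cell follows its own finite deterministic path. So the program is terminating and confluent.

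One input contains the $m=s-n+1$ cells $\cell(k,0,w,w)$. The others are the gates $0,\dots,n-2$. For $1\le j\le n-1$, the answer to the subquery with the cells and the gates below $j$ contains $\cell(k,j,w,w)$. To derive it in at most $w$ steps, one must have stored one of the $w+1$ constraints that cell $k$ produces at gate $j-1$. These $m(n-1)$ sets are disjoint and contain no input constraint. \qed
\end{proposition}

\section{Related Work}

The closest work is that of Fr\"uhwirth \cite{Fru17a}. From it we take the labels of the case without built-in constraints, the $\rem$ constraints, the kill and revive rules, and the plan of proving correctness by stripping a computation. The companion paper \cite{Fru17b} improves the implementation. The journal version \cite{Fru20} sharpens correctness for confluent programs and gives a time and space overhead proportional to the derivation length. It still applies only to rules without built-in constraints in their bodies. Theorem~\ref{correct} removes this assumption, and Theorem~\ref{upper}(a) makes the number of remembered constraints independent of the derivation length.

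Adaptive CHR, by Wolf, Gruenhagen and Geske \cite{WGG00}, already supports deletion in the presence of syntactic equations. It relies on unification with justifications and on records of the applied rule instances. De Koninck, Schrijvers and Demoen \cite{DSD08} add justifications to the semantics of CHR with disjunction in order to support backjumping. Retraction inside finite-domain solvers is studied in \cite{GCR99}. Our translation uses only entailment tests, whatever the theory. We are not aware of earlier counterparts of Theorems~\ref{maximal}--\ref{lower} for CHR.

Evaluating a datum under every subset of the assumptions is the idea of de Kleer's assumption-based truth maintenance \cite{dK86}. A guard justification represents the supporting subsets implicitly. Our computation of a minimal support is the familiar deletion filter \cite{CD91}. The count of bindings in Lemma~\ref{chains} is the dimension argument for term equations of Lassez, Maher and Marriott \cite{LMM88}.

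Undoing an action together with its consequences is also the subject of causal-consistent reversibility \cite{DK04}. There, rollback can be shown to be minimal with respect to a dependency relation; see \cite{OYYM26} for a recent result. A guard with alternative supports has no single set of causes, which is why we state maximality in terms of executable subsequences. Bennett \cite{Ben89} trades history for recomputation by means of checkpoints. The states in the proof of Theorem~\ref{upper} resemble checkpoints, but they need never have occurred in the actual run.

\section{Conclusions}

Logical retraction extends to CHR programs with built-in constraints whenever entailment can be decided. With one minimal support per rule application, $ns$ stored user-defined constraints suffice in settled consistent states. The greatest executable subsequence can be kept as well. The overhead factor is then polynomial for equations and necessarily exponential, in the worst case, for linear inequalities.

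Several questions remain. For equations in rule bodies, our upper bound on the factor is cubic and our lower bound is quadratic. The upper bounds count constraints, so they do not limit the size of terms, and we have not studied garbage collection of the log. Under rule priorities or the refined semantics \cite{DSGH04}, a revived constraint can pre-empt a step that we keep, so these semantics need a further mechanism. Finally, the translation has not been implemented, and the practical cost of its entailment tests remains to be measured.

\end{document}
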